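# THE LEXICOGRAPHICAL LABELING PROCESS: FACTORIAL RUNS AND A PSPACE-COMPLETE OUTCOME

Claude

*Autonomous unpublished manuscript*

Pla's out-of-kilter algorithm for tensions, and the corresponding form of the Ford–Fulkerson method, label depth-first according to a fixed order on the arcs. It is shown that, when this order is part of the input and numbers are written in binary, predicting which optimal tension or which maximum flow they return is PSPACE-complete, even for planar graphs of degree at most four and bounded pathwidth. For flows, the hardness persists under a uniformly random order if the degree bound is dropped. Moreover, the worst-case number of augmentations on $n$ vertices, without parallel arcs, is $2^{\Theta(n\log n)}$.

## 1. Introduction

In 1971, Pla [9] made the labeling process finite for arbitrary real data by fixing an order on the arcs: the successive cycles then increase lexicographically, and there are only finitely many of them. He pointed out that the device also serves for maximum flows, and that programmers tend to use it without meaning to. The usual depth-first code with fixed adjacency lists is an instance.

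This argument leaves two questions open. Since the paths arrive in sorted order, can the final solution be found without going through them? And is the number of elementary paths anywhere near the true length of a run?

Tucker [12] also proved finiteness for consistent labeling. Dean, Goemans and Immorlica [3] showed that depth-first augmentation is finite but need not be polynomial. Following Zadeh's examples [13], Disser and Skutella [4] proved that the runs of two minimum cost flow algorithms can solve NP-hard problems. PSPACE-completeness was obtained for an artificial simplex rule in [1], and for Dantzig's rule on general linear programs by Fearnley and Savani [6]. A single depth-first search is known to be P-complete [10], [2]. We know of no result on the complexity of the output of depth-first augmentation, and of no lower bound on its length growing faster than $2^{O(n)}$.

We prove the following:

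(i) The count of elementary paths is sharp up to the constant in the exponent. With $n$ vertices and $m$ arcs there are at most $(2m/n)^n$ augmentations, and $(2m/n)^{\Omega(n)}$ occur at densities ranging from constant to $\Theta(n)$ (Theorem 1);

(ii) For a given order and binary data, it is PSPACE-complete to decide whether the returned flow, or the returned tension, is positive on a given arc. This holds for planar graphs of degree at most four and bounded pathwidth (Theorems 2 and 3);

(iii) For flows, drawing the order once at random does not remove the difficulty, if large degrees are allowed (Theorem 4).

As in [6], our reduction has a clock and a part that computes. The clock is the counting network of [4], with priorities in place of costs. The use of labeled vertices to steer a search goes back to [10] and [2]. The new ingredient is a memory cell, which one augmentation reads and the next one rewrites.

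## 2. Definitions and notations

**2.1.** A *network* is a connected directed graph without loops, with $n$ vertices, $m$ arcs, a source $s$, a sink $t$ and positive integer capacities. A *step* is an arc together with a direction of traversal. A forward step is *open* if its arc is not saturated, and a backward step is open if its arc carries flow. Paths are elementary.

Each vertex has a *list*, which is a total order on its incident arcs. A total order $\mathbb O$ on all the arcs induces such lists. Two paths with the same origin are compared by the list of the vertex at which they part.

The *labeling process* starts by labeling $s$. From the current vertex it takes the first open step to an unlabeled vertex, and labels that vertex. If there is no such step, it abandons the current vertex and returns to its predecessor. It stops when $t$ is labeled. The *lexicographical method* starts from the zero flow and repeatedly sends as much as possible along the path so found.

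The next statement is the substance of [9, Proposition 6].

**Proposition 1**

*The labeling process finds the least open path from $s$ to $t$, if there is one. The successive paths of the lexicographical method are strictly increasing.*

*Proof*

Every open step from an abandoned vertex leads to a labeled vertex. Hence an open path from an abandoned vertex to $t$ must meet the current path from $s$. In particular the process succeeds whenever an open path exists. Let $P$ be the path found, and suppose a smaller open path leaves $P$ at $x$ for $y$. Then $y$ was already abandoned when the process last left $x$. Yet the smaller path leads from $y$ to $t$ avoiding the part of $P$ up to $x$, a contradiction.

Let $P'$ be the next path. It differs from $P$, since a step of $P$ has been closed. The only newly opened steps are reverses of steps of $P$. If $P'<P$, follow $P'$ from the vertex where it leaves $P$ until it meets $P$ again, necessarily further on. This detour reverses no step of $P$. It was therefore open before, and $P$ was not least. ∎

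Arbitrary lists can be realized by an order $\mathbb O$. Subdivide every arc: each half then lies in the list of only one original vertex, and no choice arises at a midpoint. The run is unchanged and the graph becomes simple.

**2.2.** In a *tension problem*, each arc $e=(x,y)$ has a cost $c_e$ and an interval $\Delta_e=[\theta_e^-,\theta_e^+]$. One seeks a potential $\pi$ whose tension $\theta_e=\pi_y-\pi_x$ lies in these intervals and minimizes $\langle c,\theta\rangle$. We only consider finite integer data with $0\in\Delta_e$, and we start from $\pi=0$ and the circulation $\varphi=0$. The tension then stays feasible, and the algorithm of [9] reads as follows, with $\bar c=c+\varphi$.

a. An arc is *in kilter* if $\bar c>0$ implies $\theta=\theta^-$, and $\bar c<0$ implies $\theta=\theta^+$. If all arcs are in kilter, stop. Otherwise the *target* is the $\mathbb O$-least arc out of kilter.

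b. A forward step is open if $\bar c<0$ or $\theta=\theta^-$. A backward step is open if $\bar c>0$ or $\theta=\theta^+$. Run the labeling process from the head of the target to its tail if the target has $\bar c<0$, and in the opposite direction otherwise.

c. If it succeeds (*breakthrough*), send as much flow as possible round the cycle formed by the path and the target. A forward step with $\bar c<0$, or a backward step with $\bar c>0$, limits the amount to $|\bar c|$, unless its interval is a single point. No other step limits it.

d. If it fails (*non-breakthrough*), raise $\pi$ on the labeled set by the largest amount that keeps $\theta$ feasible.

Pla proves that the algorithm terminates with an optimal tension, and that an arc in kilter remains in kilter.

We use four kinds of arcs. The table gives the amount that each can pass as long as $\theta=0$. An amount of zero means that the step is closed.

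| kind | $\Delta$ | $c$ | forward | backward |
|---|---|---|---|---|
| free | $\{0\}$ | $0$ | $\infty$ | $\infty$ |
| floor | $[0,1]$ | $0$ | $\infty$ | $\varphi$ |
| ceiling $\kappa$ | $[-1,0]$ | $-\kappa$ | $\kappa-\varphi$ | $\infty$ |
| demand $\kappa$ | $[-1,1]$ | $-\kappa$ | $\kappa-\varphi$ | $0$ |

The first three kinds are in kilter from the start. At $\theta=0$, a demand arc is in kilter only when $\varphi=\kappa$. A floor arc followed by a ceiling arc behaves as an ordinary arc of capacity $\kappa$.

A *return arc* of amount $V$ is a demand arc $(t,s)$ placed first in $\mathbb O$. It makes the algorithm send flow from $s$ to $t$ along least open paths, for as long as such paths exist and less than $V$ has been sent.

## 3. Statement of the problems

All numbers are written in binary.

FLOW: given a network, an order $\mathbb O$ and an arc $e^*$, is the flow returned by the lexicographical method positive on $e^*$?

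TENSION: given a tension problem as in 2.2, an order $\mathbb O$ and an arc $e^*$, is the tension returned by Pla's algorithm positive on $e^*$?

**Proposition 2**

*Both problems lie in PSPACE.*

*Proof*

It suffices to run the algorithms, provided that the numbers stay short. For FLOW they are integers bounded by the capacities. For TENSION we store only $\theta$ and $\varphi$. They are integral, and $\theta_e\in\Delta_e$. An arc out of kilter is open only in the direction that reduces $|\bar c|$, and by at most $|\bar c|$. So the sum of $|\bar c|$ over such arcs never increases, and a breakthrough of amount $\epsilon$ reduces it by at least $\epsilon$. Hence $|\varphi_e|\le\sum_f|c_f|$ throughout. ∎

## 4. The number of consecutive breakthroughs

Fix $k\ge2$ and $h\ge1$. Put $L=kh$, $C_j=(2k)^{L-j}$ and $V=C_0$. There are $L$ *levels*, grouped into $h$ blocks of $k$ consecutive levels.

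Level $j$ has six private vertices $g_j,u_j,a_j,b_j,d_j,d'_j$. Each block has $2k$ *connectors* $v_1,w_1,\dots,v_k,w_k$, shared by its levels. We add $s$ and $t$, and write $g_{L+1}=d_{L+1}=t$.

The order $\mathbb O$ begins with a return arc of amount $V$ and a free arc $sg_1$. The arcs of levels $1,2,\dots,L$ follow. Those of level $j$ are, in order:

(i) the free arcs $a_jb_j,\ d_jd'_j,\ g_ju_j,\ a_jd'_j,\ b_jd_j$;

(ii) for $r=1,\dots,k$: a ceiling arc $(u_j,v_r)$, a floor arc $(v_r,a_j)$, a ceiling arc $(u_j,w_r)$ and a floor arc $(w_r,b_j)$, both ceilings being $C_j$;

(iii) the free arcs $a_jt,\ g_jt,\ d_jg_{j+1},\ d'_jd_{j+1}$.

The two arcs of level $j$ at a connector $x$ form the *tank* $(j,x)$. They will always carry the same flow, between $0$ (*empty*) and $C_j$ (*full*). A tank is *available* if its connector is unlabeled.

**Proposition 3**

*Suppose the process reaches $g_j$ or $d_j$ from outside level $j$, with all private vertices of earlier levels labeled and none of the others.*

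*From $g_j$, it fills the first available tank of level $j$ that is not full, by one of the routes*

$$g_j,u_j,v_r,a_j,b_j,d_j,d'_j,d_{j+1}\qquad\text{or}\qquad g_j,u_j,w_r,b_j,a_j,d'_j,d_j,g_{j+1}.\tag{1}$$

*If there is no such tank, the path goes from $g_j$ to $t$.*

*From $d_j$, it drains an available nonempty tank of level $j$, by one of the routes*

$$d_j,d'_j,a_j,b_j,w_r,u_j,g_j,t\qquad\text{or}\qquad d_j,d'_j,a_j,v_r,u_j,g_j,t.\tag{2}$$

*If there is no such tank, the path is $d_j,d'_j,a_j,t$.*

*Proof*

Arcs of earlier levels lead to labeled private vertices, or start from them, and so play no part. Among the remaining arcs at a connector, those of level $j$ come first.

From $g_j$ the process goes to $u_j$, and there takes the first available tank that is not full. By (i), the vertices $a_j,b_j$ prefer each other, and so do $d_j,d'_j$. The second choices of $a_j$ and $b_j$ are $d'_j$ and $d_j$. This gives (1). If there is no such tank, $u_j$ is abandoned and $g_jt$ is taken.

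From $d_j$ the process goes to $d'_j,a_j,b_j$. Now only floor arcs carrying flow are left at $b_j$. If none is available, $b_j$ is abandoned, and $a_j$ tries its own floor arcs and then $a_jt$. A connector reached in this way leads to $u_j$, which prefers the still unlabeled $g_j$, and $g_j$ leads to $t$. This gives (2). ∎

Both routes (1) label all six private vertices. The proposition therefore applies level after level, starting from $g_1$, and the two arcs of every tank keep equal flows.

**Proposition 4**

*The run consists of at least $(k!)^h$ breakthroughs, all with the return arc as target.*

*Proof*

A *call* at $g_j$ (resp. $d_j$) is a series of consecutive breakthroughs of total amount $C_{j-1}$, whose paths have a common sequence of vertices up to $g_j$ (resp. $d_j$). Since a path always exists, the whole run is a call at $g_1$.

The common sequence of a call at $g_j$ contains one connector $w_r$ for each earlier level, and no $v_r$. Let $I$ be the set of indices so used in the block of level $j$. Thus $|I|=(j-1)\bmod k$. Say that the call is *fresh* if the tanks $(j,v_r)$ and $(j,w_r)$ are empty at its start for all $r\notin I$. The whole run is fresh, and every call at $t$ counts as fresh.

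During a fresh call at $g_j$, the available tanks of level $j$ are filled one after another. Their total room is at most $2kC_j=C_{j-1}$, so all of them become full. For each $r\notin I$, the filling of $(j,v_r)$ is thus a call at $d_{j+1}$. It is immediately followed by the filling of $(j,w_r)$, which is a call at $g_{j+1}$.

If $j<L$, the first of these two calls empties every available tank of level $j+1$, since these hold at most $2kC_{j+1}=C_j$ in all. The only tanks it can miss have indices in $I\cup\{r\}$, and it misses none if level $j+1$ begins a new block. So the second call is fresh.

Hence a fresh call at $g_j$ contains $k-|I|$ disjoint fresh calls at $g_{j+1}$. The product of these numbers over all levels is $(k!)^h$. ∎

**Theorem 1**

*The lexicographical method makes at most $(2m/n)^n$ augmentations. For all $k\ge2$ and $h\ge1$, there is a network without parallel arcs, with $n=8kh+2$ and $m=kh(4k+18)+1$, and an order for which it makes at least*

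$$(k!)^h\ \ge\ (2m/n)^{(n-2)/48}$$

*augmentations. There is also a tension problem on a simple graph with $8kh+2$ vertices for which Pla's algorithm makes at least $(k!)^h$ consecutive breakthroughs.*

*Proof*

By Proposition 1 no path is repeated. A path is determined by choosing one incident arc at each vertex, and the product of the degrees is at most $(2m/n)^n$.

The last assertion is Proposition 4. To obtain a network, delete the return arc, give the arc $(s,g_1)$ capacity $V$, and give the arcs of each tank $(j,x)$ capacity $C_j$. Replace every other free arc by two opposite arcs of capacity $V$, consecutive in $\mathbb O$. These are not saturated before the end of the run. Propositions 3 and 4 depend only on sequences of vertices and total amounts, so they hold as before. Finally, $k!\ge k^{k/2}$ and $2m/n\le k+5\le k^3$. ∎

With $h=1$ and a few pendant vertices, the worst case without parallel arcs is $2^{\Theta(n\log n)}$.

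## 5. Statement of the reduction

Let $\Phi=Q_Nz_N\cdots Q_1z_1\,F$ be a quantified Boolean formula, where $F$ is a conjunction of $K$ clauses and $N,K\ge1$. Deciding its truth is PSPACE-complete [11].

**(A). The sweeps**

Take a sequence of *cells*, each holding one bit, initially $0$. It consists of $K$ rows of $N$ cells, followed by cells $X_1,A_1,\dots,X_N,A_N$.

A *sweep* visits the cells in order. It carries a state $(\gamma,\sigma,\nu)\in\{0,1\}^3$, which starts at $(1,0,1)$. On finding the bit $\beta$ in a cell, it acts as follows.

a. In cell $j$ of row $i$: set $\sigma=1$ if $z_j=\beta$ satisfies clause $i$; write $\beta\oplus\gamma$; replace $\gamma$ by $\gamma\wedge\beta$. If $j=N$, then replace $\nu$ by $\nu\wedge\sigma$, and reset $\gamma=1$, $\sigma=0$.

b. In $X_j$: set $\sigma=\beta$ and write $\beta\oplus\gamma$.

c. In $A_j$: if $(\gamma,\sigma)=(1,0)$, write $\nu$ and set $\gamma=0$. If $(\gamma,\sigma)=(1,1)$, replace $\nu$ by $\nu\wedge\beta$ when $Q_j=\forall$, and by $\nu\vee\beta$ when $Q_j=\exists$. If $\gamma=0$, do nothing.

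The sweep *accepts* if it ends with $\gamma=\nu=1$. We number the states $q=1,\dots,8$. Each cell then has a rule $(q,\beta)\mapsto(q',\beta')$.

**(B). The rings**

We build a network $\Gamma$ with terminals $s_0,t_0$ and unit capacities. A unit arc is open in exactly one direction, and an augmentation reverses the steps it uses.

Each cell is represented by a directed *ring* on the 24 vertices

$$y_1^0,\,x_1,\,y_1^1,\ y_2^0,\,x_2,\,y_2^1,\ \dots,\ y_8^0,\,x_8,\,y_8^1 .$$

The ring holds $0$ when all its arcs are empty, so that it is open in this cyclic sense. It holds $1$ when all are saturated, so that it is open in the opposite sense.

A *junction* is a vertex with exactly one leaving arc. The cell has eight junctions $J_q$, with *entry arcs* $(J_q,x_q)$. If its rule maps $(q,\beta)$ to $(q',\beta')$, an *exit arc* goes from $y_q^\beta$ to the junction $J_{q'}$ of the next cell. For the last cell, it goes to a junction $p$ if $q'$ is accepting, and to a junction $p'$ otherwise.

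An arc joins $s_0$ to the junction of the initial state in the first cell. With one more junction $o$, we add the arcs

$$e^*=(p,o),\qquad(p',o),\qquad(o,t_0).$$

The lists are as follows.

a. At $x_q$, the entry arc comes first.

b. At $y_q^\beta$, both ring arcs precede the exit arc. The ring arc joining $y_q^\beta$ and $x_q$ comes first if $\beta'\ne\beta$, and second if $\beta'=\beta$.

c. At a junction, the list is arbitrary.

**(C). Removal of the crossings**

Draw the cells one below another, with $s_0$ at the top and $p,p',o,t_0$ at the bottom. Draw each ring as a flat rectangle, with its vertices in order from left to right along the upper side, and put $J_q$ directly above $x_q$.

The exit arc of $y_q^0$ rises slightly, staying below the junctions. It then runs to the left, descends past the end of the ring, and reaches its junction from above. The exit arc of $y_q^1$ does the same on the right.

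Use polygonal lines in general position with boundedly many bends. Each cell then has boundedly many crossings, of two kinds only:

(i) between two exit arcs of that cell;

(ii) between the exit arc of some $y_q^\beta$ and the entry arc of some $x_r$, $r\ne q$, of that cell.

At a crossing of arcs $A$ and $B$, introduce two vertices $v_A,v_B$. Cut $A$ into a piece entering $v_A$ and a piece leaving $v_B$. Cut $B$ into a piece entering $v_B$ and a piece leaving $v_A$. Add two *inner* arcs $(v_A,v_B)$ and $(v_B,v_A)$. The two pieces at either new vertex are neighbors around the crossing, so the crossing disappears. The list at each new vertex is:

$$\text{entering piece, entering inner arc, leaving inner arc, leaving piece.}\tag{3}$$

Finally, replace each junction with more than two entering arcs by a planar binary tree of junctions, whose root keeps the name. Now $\Gamma$ is planar, its degrees are at most four, and $s_0,t_0$ lie on the outer face.

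**(D). The clock**

Let $H_0=\Gamma$. For $i=1,\dots,N+1$, obtain $H_i$ from $H_{i-1}$ by adding vertices $s_i,t_i$ and four arcs of capacity $2^{i-1}$:

$$(s_i,s_{i-1}),\quad(s_i,t_{i-1}),\quad(s_{i-1},t_i),\quad(t_{i-1},t_i).$$

At $s_{i-1}$ and $t_{i-1}$, the new arcs follow the old ones. At $s_i$ and $t_i$, the arc shared with $s_{i-1}$ precedes the arc shared with $t_{i-1}$.

The network $H$ consists of $H_{N+1}$, a source $s$, and an arc $(s,s_{N+1})$ of capacity $V=2^{N+1}-1$. Its sink is $t=t_{N+1}$.

The four new arcs of $H_i$ can be drawn as a quadrilateral enclosing $H_{i-1}$. Thus $H$ is planar, with $s,t$ on the outer face and degrees at most four. Both $\Gamma$ and the clock are sequences of groups of boundedly many vertices, with arcs only within a group or between consecutive groups. Keeping $s_0,t_0,s,t$ in every bag, we see that the pathwidth is bounded by an absolute constant. The construction takes polynomial time.

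## 6. Proof of the validity of the reduction

**Proposition 5**

*The first $2^N-1$ sweeps do not accept. The next one accepts if and only if $\Phi$ is true.*

*Proof*

Number the sweeps $\tau=0,\dots,2^N-1$. Each row is a binary counter, and so is $(X_1,\dots,X_N)$. At the start of sweep $\tau$ each of them holds the digits $\tau_1,\dots,\tau_N$ of $\tau$, least significant first. The sweep reaches $X_j$ with $\gamma=1$ exactly when $\tau_1=\dots=\tau_{j-1}=1$. Here $j=N+1$ stands for the end of the sweep.

Put $F_0=F$ and $F_j=Q_jz_j\,F_{j-1}$. We claim that, on reaching $X_j$ with $\gamma=1$, we have $\nu=F_{j-1}(\tau_j,\dots,\tau_N)$. For $j=1$ this follows from rule a.

Suppose the claim holds for $j$, and let $\tau_1=\dots=\tau_j=1$. The cell $A_j$ was last written in sweep $\tau-2^{j-1}$, so it holds $F_{j-1}(0,\tau_{j+1},\dots,\tau_N)$. Rule c combines this with $\nu=F_{j-1}(1,\tau_{j+1},\dots,\tau_N)$, which proves the claim for $j+1$. The case $j=N+1$ is the proposition. ∎

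A *round* consists of an augmentation along the least open path of $\Gamma$ from $s_0$ to $t_0$, followed by one along the least open path from $t_0$ to $s_0$. Say that $\Gamma$ is *at rest* if each ring holds a bit and all other arcs are empty.

**Proposition 6**

*If $\Gamma$ is at rest, a round performs one sweep and leaves $\Gamma$ at rest. Its first path uses $e^*$ if and only if the sweep accepts.*

*Proof*

We follow the two labeling processes. Neither ever abandons a vertex. Let us first disregard the crossings.

(i) *From $s_0$ to $t_0$.* At a junction, only the leaving arc is open. Suppose the process enters a ring holding $\beta$ at $x_q$. Each ring vertex has exactly one open ring step, and this precedes any exit arc. The process therefore goes round the ring until the next vertex is the labeled vertex $x_q$. It then stands at $y_q^\beta$, and takes the exit arc to $J_{q'}$.

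The path thus follows the states of the sweep, and passes through $p$ exactly when the sweep accepts. The augmentation reverses every step of each ring except the one from $y_q^\beta$ to $x_q$.

(ii) *From $t_0$ to $s_0$.* At each junction of the first path, the only open step goes back along that path. So the process enters each ring at $y_q^\beta$, where both ring steps are now open.

If $\beta'\ne\beta$, it goes directly to $x_q$. Every step of the ring has then been reversed once, and the bit has changed.

If $\beta'=\beta$, it goes back round the ring. At each intermediate vertex there is one open ring step, which precedes any exit arc. The process arrives at $x_q$, and the ring is restored.

In both cases it leaves $x_q$ by the entry arc, which is first in the list. Hence the ring holds $\beta'$, and all arcs outside the rings are empty again.

(iii) *The crossings.* In each cell a round uses one entry arc and one exit arc, with the same index $q$. By (C), it never uses both arcs of a crossing. Suppose it uses $A$; the case of $B$ is symmetric.

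By (3), the first process goes from $v_A$ to $v_B$ by the inner arc. It finds $v_A$ labeled, and leaves by the continuation of $A$. The second process arrives at $v_B$, where the entering piece of $B$ is empty and so cannot be taken backward. It therefore takes $(v_A,v_B)$ backward, and then the entering piece of $A$ backward. Both processes follow $A$, and all arcs at $v_A,v_B$ are left empty. ∎

**Proposition 7**

*On $H$, the lexicographical method makes $V$ augmentations of one unit. They perform $2^N-1$ rounds in $\Gamma$, and the first half of one more.*

*Proof*

Call $H_0$ *empty* between rounds, and *full* in the middle of a round. For $i\ge1$, call $H_i$ empty (resp. full) if $H_{i-1}$ is empty and the four new arcs are empty (resp. saturated).

We claim that $2^i$ augmentations from $s_i$ to $t_i$ take $H_i$ from empty to full, and that $2^i$ augmentations from $t_i$ to $s_i$ take it from full to empty. Each of them follows a least open path, carries one unit, and performs half a round.

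For $i=0$ this is Proposition 6. Let $i\ge1$. On reaching a terminal of $H_{i-1}$, the least path crosses $H_{i-1}$ if it can, since the old arcs come first. It does so by the least open path to the other terminal, and must then go directly to its destination. By induction we obtain four successive series of $2^{i-1}$ augmentations:

| route | effect on $H_{i-1}$ | effect on its two new arcs |
|---|---|---|
| $s_i,s_{i-1},\dots,t_{i-1},t_i$ | becomes full | saturated |
| $s_i,t_{i-1},\dots,s_{i-1},t_i$ | becomes empty | saturated |
| $t_i,s_{i-1},\dots,t_{i-1},s_i$ | becomes full | emptied |
| $t_i,t_{i-1},\dots,s_{i-1},s_i$ | becomes empty | emptied |

This proves the claim. In $H$, the arc leaving $s$ ends the run after $2^{N+1}-1$ augmentations. ∎

**Theorem 2**

*FLOW is PSPACE-complete. It remains so for simple planar networks of degree at most four and bounded pathwidth, with $s$ and $t$ on the outer face.*

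*Proof*

By Propositions 5 to 7, the arc $e^*$ is unused before the last augmentation, and is used by it exactly when $\Phi$ is true. Subdivide the arcs as in 2.1, and apply Proposition 2. ∎

For tensions an additional argument is needed, because breakthroughs do not move the potential. We use a single non-breakthrough to transfer the answer from $\varphi$ to $\theta$.

Form a tension problem $G$ from $H$. Replace each arc other than $e^*$ by a floor arc followed by a ceiling arc with the same capacity. Make $e^*$ a demand arc of amount 1. Add a return arc of amount $V$, a new vertex $o'$, and a demand arc $(o',o)$ of amount 1.

The order begins with the return arc, $(o',o)$ and $e^*$. The other arcs are ordered so as to induce the lists of $H$. The early position of $e^*$ is harmless, since both its ends are junctions.

**Proposition 8**

*On $G$, Pla's algorithm makes exactly one non-breakthrough. It returns $\theta_{e^*}=1$ if $\Phi$ is true, and $\theta_{e^*}=0$ otherwise.*

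*Proof*

While the return arc is the target, $o'$ cannot be labeled, and $e^*$ behaves as an empty unit arc until it is used. The algorithm therefore reproduces the run of Proposition 7. After that the return arc is in kilter, and $e^*$ is in kilter exactly when $\Phi$ is true.

The next target is $(o',o)$. As $o'$ cannot be reached, a non-breakthrough occurs, and the labeled set $M$ consists of the vertices reachable from $o$. An arc leaving $M$ is closed forward, so it has $\theta^-=-1$. An arc entering $M$ is closed backward, so it has $\theta^+=1$. The potential thus rises by 1 on $M$, which puts $(o',o)$ in kilter. Now $\theta_{e^*}=0$ if $p\in M$, and $\theta_{e^*}=1$ otherwise.

(i) *$\Phi$ is true.* To reach $p$ from $o$, one must enter the part of $\Gamma$ lying between $s_0$ and $o$. Only three arcs lead there. The arc of $\Gamma$ leaving $s_0$ is saturated, the arc $(p',o)$ is empty, and $e^*$ is closed backward. Hence $p\notin M$. All arcs are in kilter, and the algorithm stops with $\theta_{e^*}=1$.

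(ii) *$\Phi$ is false.* Let $P$ be the part from $s_0$ to $o$ of the last augmenting path. Its reverse is open, so all its vertices lie in $M$.

Before that augmentation there was an open walk from $s_0$ to $p$: follow $P$ to the last ring, go round the ring to an accepting exit, and take it. Such an exit exists, namely that of state $(1,1,1)$ and bit 1. The part of this walk after its last vertex on $P$ is still open. Hence $p\in M$ and $\theta_{e^*}=0$.

The only remaining target is $e^*$. The arcs inside $M$ are unchanged, so $p$ is reached again. A breakthrough of amount 1 puts $e^*$ in kilter, and the algorithm stops. ∎

**Theorem 3**

*TENSION is PSPACE-complete. It remains so for simple planar graphs of degree at most four and bounded pathwidth, with every interval contained in $[-1,1]$.*

*Proof*

The graph $G$ has these properties, because $s$ and $t$ lie on a common face of $H$ and $o$ had degree three. Apply Propositions 2 and 8. ∎

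## 7. The lexicographical labeling under a random order

Since the order in [9] is arbitrary, one may hope to avoid these instances by shuffling the arcs before the run. Multiplying arcs defeats this, as it does for the randomized pivoting rules of Friedmann, Hansen and Zwick [7].

**Theorem 4**

*Let $0<\eta<1$. In time polynomial in the size of $\Phi$ and in $1/\eta$, one can construct a simple planar network of bounded pathwidth, and an arc $e^*$, with the following property. If $\mathbb O$ is uniformly random, then with probability at least $1-\eta$ the returned flow is positive on $e^*$ exactly when $\Phi$ is true.*

*Proof*

Let $H$ have $n$ vertices, and put $R=\lceil12n/\eta\rceil$. Let $x$ be a vertex with list $e_1,\dots,e_d$, where $d\le4$. Detach each $e_j$ from $x$ and attach it to a new vertex $x^j$. Join $x$ and $x^j$ by a *bundle* consisting of $R^{4-j}$ directed paths of length two in each direction, all of capacity $V$. Doing this at every vertex preserves planarity and bounded pathwidth. No arc of a bundle is saturated before the end of the run, and paths from $s$ to $t$ project onto paths of $H$.

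Consider the event that, for all $x$ and all $j<d$, some arc leaving $x$ in bundle $j$ precedes every arc at $x$ in a later bundle. The later bundles have at most $4R^{3-j}$ arcs at $x$. So the condition fails for a given pair $(x,j)$ with probability at most $4/R$, and the event has probability at least $1-12n/R\ge1-\eta$.

On this event, the least open path leaves each $x$ through the first $e_j$ by which it can be completed. It therefore projects onto the least open path of $H$. It carries one unit, since it crosses $\Gamma$. By induction the whole run projects onto that of Proposition 7. ∎

Taking $\eta=1/6$, we see that no randomized polynomial algorithm can sample the output of the shuffled method to within total variation distance $1/6$, unless PSPACE $=$ BPP.

Two features of our instances are unavoidable, unless P $=$ PSPACE. The capacities or costs must be large, since otherwise the runs on these instances are short. The optimum must not be unique, since otherwise any polynomial algorithm would predict it.

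The difficulty comes from the labeling rule itself. Breadth-first labeling finds a maximum flow in polynomially many augmentations [5], and on the planar networks of Theorem 2 the uppermost path rule needs only linearly many [8].

We have not determined the best constant in the exponent of Theorem 1. Nor does Theorem 4 cover a process that draws a new order for each labeling.

## References

[1] I. Adler, C. Papadimitriou and A. Rubinstein, "On simplex pivoting rules and complexity theory," *Proceedings of IPCO* (2014); arXiv:1404.3320.

[2] R. Anderson and E.W. Mayr, "Parallelism and the maximal path problem," *Information Processing Letters* 24 (1987) 121–126.

[3] B.C. Dean, M.X. Goemans and N. Immorlica, "Finite termination of 'augmenting path' algorithms in the presence of irrational problem data," *Proceedings of ESA*, Lecture Notes in Computer Science 4168 (2006) 268–279.

[4] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," *ACM Transactions on Algorithms* 15 (2019); arXiv:1311.5935.

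[5] J. Edmonds and R.M. Karp, "Theoretical improvements in algorithmic efficiency for network flow problems," *Journal of the ACM* 19 (1972) 248–264.

[6] J. Fearnley and R. Savani, "The complexity of the simplex method," *Proceedings of STOC* (2015); arXiv:1404.0605.

[7] O. Friedmann, T.D. Hansen and U. Zwick, "Random-Facet and Random-Bland require subexponential time even for shortest paths," arXiv:1410.7530 (2014).

[8] A. Itai and Y. Shiloach, "Maximum flow in planar networks," *SIAM Journal on Computing* 8 (1979) 135–150.

[9] J.-M. Pla, "An 'out-of-kilter' algorithm for solving minimum cost potential problems," *Mathematical Programming* 1 (1971) 275–290.

[10] J.H. Reif, "Depth-first search is inherently sequential," *Information Processing Letters* 20 (1985) 229–234.

[11] L.J. Stockmeyer and A.R. Meyer, "Word problems requiring exponential time," *Proceedings of STOC* (1973) 1–9.

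[12] A. Tucker, "A note on convergence of the Ford–Fulkerson flow algorithm," *Mathematics of Operations Research* 2 (1977) 143–144.

[13] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms," *Mathematical Programming* 5 (1973) 255–266.
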